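# AFA-DECOY: NEAR-MINIMAX ONLINE FEATURE ACQUISITION FROM CORRECT/INCORRECT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Active Feature Acquisition (AFA), a learner with a global budget buys some of the $V$ features of each sample and then predicts one of $K$ labels. Odeh, Huang and El Gamal give a regret bound exponential in $V$ when every label is revealed. They leave open a guarantee for an efficient method, and the case in which the learner is only told whether its prediction was correct. We address both questions for mixtures of product exponential families. With correct/incorrect feedback alone, our algorithm *AFA-Decoy* has regret $\tilde O(\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}})$ plus a polynomial start-up cost, where $\mathrm{OPT}_{\mathrm{LP}}$ is the optimal reward. A matching lower bound holds even for learners that see all features and labels for free. Hiding both therefore costs only logarithmic factors in the leading term. The algorithm solves one offline instance per round, and runs in polynomial time for spherical Gaussian mixtures with a fixed number of classes. The main tool is a confidence bound that covers all $2^V$ subsets at polylogarithmic cost.

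## 1. Introduction

Many classifiers must pay for their inputs. Active Feature Acquisition asks which measurements are worth their price [2]. In its online form, the learner has to answer this while it is still learning to classify. This problem has been approached with deep reinforcement learning [3] and with regret minimization [4]. Recent work also considers paying to reduce feature noise [5].

Odeh, Huang and El Gamal [1] place online AFA within Bandits with Knapsacks [6], with one arm per feature subset. For a budget $B$, they state the regret bound
$$O\Big(\sqrt{2^VV^{-1/2}K\cdot\mathrm{OPT}_{\mathrm{LP}}}+\mathrm{OPT}_{\mathrm{LP}}/\sqrt B\Big).$$
Their efficient variant, LP-Chain, has no guarantee. Both of their methods need the true label after each round, and they propose correct/incorrect feedback as future work.

This weaker feedback creates a selection problem. A sample is known to belong to class $k$ only if the learner predicted $k$, so the labeled data are truncated to its own decision regions. Random guessing with importance weights removes the bias, but in general leads to $T^{2/3}$ regret over $T$ rounds [7]. For large finite hypothesis classes, the loss of the label provably costs a factor $\sqrt K$ [8]. Standard estimators for truncated data [9] need regions of non-negligible mass, whereas a decision region may be arbitrarily thin or may fix some binary features completely.

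One can instead linearize the model, which has $d=\Theta(KV)$ parameters. Confidence ellipsoids give linear bandits regret $\tilde O(d\sqrt T)$ [10]. Keeping the design independent of the noise gives $\sqrt{dT}$ times a power of the logarithm of the number of actions [11], but here that logarithm is at least of order $V$. Gaussian widths can replace such union bounds [12]. In our problem they would have to be controlled over all subsets and all truncations.

We make the following contributions. First, we prove a confidence bound that holds for all subsets at once and loses only logarithmic factors. Second, we obtain regret $\tilde O(\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}})$, plus a start-up cost, from correct/incorrect feedback. Third, we show that this rate is optimal at every accuracy level, even with full supervision. Finally, we give a polynomial-time implementation for spherical Gaussian mixtures with fixed $K$.

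Unlike the theorem stated in [1], ours assumes that features are independent given the class. This includes the balanced spherical Gaussian mixtures for which the nearest-mean predictor of [1] is Bayes optimal.

## 2. Problem Formulation

Samples $(X_t,Y_t)\in\mathbb R^V\times[K]$, $t\le T$, are i.i.d. Feature $v$ has a known cost $c_v\ge0$, and $c(S)=\sum_{v\in S}c_v\le1$ for all $S$. The action space $\mathcal A$ consists of the supersets of a set $S_0$ of free features. In round $t$ the learner chooses $S_t\in\mathcal A$, observes $X_{t,S_t}$ and predicts $\hat Y_t$. It then observes **only** the reward $\mathbb 1\{\hat Y_t=Y_t\}$. A correct prediction of $k$ is a *hit* on class $k$. Total spending may not exceed $B=qT$, where $q\in(0,1]$ is fixed. The analysis in [1] also takes $B=\Omega(T)$.

Each feature has a known mean-zero base distribution $\nu_v$ with cumulant function $F_v(s)=\log\int e^{sx}d\nu_v(x)$. For $\vartheta\in\mathbb R^{V+1}$, put
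$$p_\vartheta(S,x)=\exp\Big(\vartheta_0+\sum_{v\in S}\big(\vartheta_vx_v-F_v(\vartheta_v)\big)\Big).\tag{1}$$
The joint density of $\{Y=k\}$ and $X_S$ with respect to $\nu_S=\bigotimes_{v\in S}\nu_v$ is $p_k:=p_{\theta_k}$, where $\theta_k$ is unknown. Thus $\pi_k=e^{\theta_{k,0}}$ is the prior of class $k$.

**Assumption 1.** For known $R,\kappa\ge1$ and $\pi_{\min}>0$:

- $\pi_k\ge\pi_{\min}$ and $|\theta_{k,v}|\le R$ for all $k\in[K]$ and $v\in[V]$;
- $F_v''\le\kappa$ on $\mathbb R$, and $F_v''\ge1/\kappa$ on $[-R,R]$.

This covers Gaussian features of known variance, binary features, binomial features, and combinations of them.

A *policy* $\xi$ draws $S\in\mathcal A$ and then predicts from $X_S$, possibly at random. Let
$$\xi_k(S,dx)=\Pr(S)\Pr(\text{predict }k\mid S,x)\,\nu_S(dx).$$
Its accuracy is $\mu(\xi)=\sum_k\int p_k\,d\xi_k$. Let $\mu^*\ge1/K$ be the best accuracy at expected cost at most $q$. As in [1], with $\mathrm{REW}$ the total reward,
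$$\mathrm{OPT}_{\mathrm{LP}}=T\mu^*,\qquad \mathrm{regret}(T)=\mathrm{OPT}_{\mathrm{LP}}-\mathbb E[\mathrm{REW}].$$

An *offline solver* receives a fully specified model (1) with at most $2K$ classes, whose class weights it normalizes, and a bound on expected cost. It returns a feasible distribution over $\mathcal A$ whose Bayes accuracy is within $1/T$ of optimal. It also returns that accuracy to within $1/T$.

Constants $C,c>0$ depend only on $R,\kappa,q$. The symbols $\lesssim$ and $\tilde O$ hide such constants and absolute powers of $\log T$. We write $\|u\|_M^2=u^\top Mu$. We assume $K,V\le T$, since our upper bound is otherwise trivial.

## 3. Proposed Method

For sufficiently large constants $C_0$ and $C_1$, the latter absolute, set
$$r=\lceil C_0\log T\rceil,\qquad\lambda=16r^4,\qquad m_0=\lceil r^{C_1}(KV/\pi_{\min})^2\rceil.$$

The algorithm runs in phases. During a phase, each class has a fixed reference parameter $\bar\theta_k$, with density $\bar p_k$ and weight $\bar\pi_k=e^{\bar\theta_{k,0}}$. It also has squared error bars $\beta_{k,0},\dots,\beta_{k,V}$, whose sum is $\beta_k$.

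Define $\phi_k(S,x)\in\mathbb R^{V+1}$ as follows. Coordinate $0$ equals $1$. Coordinate $v$ equals $x_v-F_v'(\bar\theta_{k,v})$ if $v\in S$, and $0$ otherwise. With $\psi_k=(\phi_k,\mathbf 1_S)\in\mathbb R^{2V+1}$, Taylor's theorem gives
$$\log\frac{p_k}{\bar p_k}=\langle w_k,\psi_k\rangle,\qquad w_k=(\theta_k-\bar\theta_k,\ b_k),\qquad|b_{k,v}|\le\frac\kappa2(\theta_{k,v}-\bar\theta_{k,v})^2.\tag{2}$$

Each class also has a design matrix $A_k$. At the start of a phase it is reset to a diagonal matrix $\Lambda_k$, whose first $V+1$ entries equal $V$ and whose remaining entries are $1/(\beta_k\beta_{k,v})$, $v\in[V]$. Let $P$ extract the first $V+1$ coordinates, and put
$$\Sigma_k=PA_k^{-1}P^\top,\qquad\eta_k=\operatorname{tr}\Sigma_k.$$

### 3.1. Subset-uniform confidence bounds

Fix a class $k$ with $\|\bar\theta_k-\theta_k\|\le1/\kappa$ and drop its index. A statement about $(S,x)$ holds **typically** if, for every $S$, it fails with probability $O(T^{-20})$ under the law of $X_S$ given $Y=k$. Write $\phi_S=(\phi_v)_{v\in S}$. For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, let $\tau(M)^2=\sum_{i>r}s_i^2$.

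**Lemma 1.** For any matrix $M$ and vector $y$, which may depend on $S$ but not on $x$, typically
$$\|M\phi_S\|\le C\sqrt r\,\|M\|_F\qquad\text{and}\qquad\|y+M\phi_S\|\ge c\,\tau(M).$$

*Proof.* Suppose $Z$ has independent centered coordinates of unit variance and bounded sub-Gaussian norm. By [17, Theorem 2.1 and Corollary 2.4],
$$\Pr\big(\|MZ\|>\|M\|_F+s\big)\le2e^{-cs^2/\|M\|^2},\qquad\Pr\big(\|y+MZ\|<\tfrac12\|M\|_F\big)\le2e^{-c\|M\|_F^2/\|M\|^2}.$$
We have $\phi_S=a+DZ$ for such a $Z$, where $\|a\|\le1$ and $D$ is diagonal with entries in $[\kappa^{-1/2},\kappa^{1/2}]$. The first claim follows.

For the second, assume $\tau(M)>0$. Multiply $y+M\phi_S$ on the left by the contraction that lowers the top $r$ singular values of $MD$ to the $r$-th one. The resulting matrix $M'$ has $\|M'\|_F^2\ge r\|M'\|^2$ and $\|M'\|_F\ge\kappa^{-1/2}\tau(M)$. Apply the second inequality to $M'$. ∎

**Lemma 2 (Subset-uniform confidence bound).** Let $\Sigma$ be positive definite. Let $h\in\mathbb R^{V+1}$ be a random vector such that, for every fixed $u$ and every $s\ge0$,
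$$\Pr\big(|\langle u,h\rangle|>C(1+s)\|u\|_\Sigma\big)\le2e^{-s^2}.$$
Then, with probability at least $1-2e^{-r^2}$ over $h$, the inequality
$$|\langle h,\phi(S,x)\rangle|\le r^4\|\phi(S,x)\|_\Sigma$$
holds typically. In particular, one event for $h$ serves all $2^V$ subsets.

*Proof.* Choose a $\Sigma$-orthonormal basis in every coordinate subspace of dimension at most $r+1$. These bases contain at most $e^{r^2}$ vectors in total. Apply the hypothesis to each with $s=\sqrt2\,r$. By Cauchy–Schwarz, with the stated probability,
$$|\langle u,h\rangle|\le r^2\|u\|_\Sigma\quad\text{whenever $u$ has at most $r+1$ nonzero entries.}\tag{3}$$

Fix such an $h$ and any $S$. Let $M$ have columns $\Sigma^{1/2}e_v$, $v\in S$, and write $\tau=\tau(M)$. Every matrix has a set of at most $r$ columns such that the squared distances of all columns from their span sum to at most $(r+1)\tau^2$ [18]. Let $J\subseteq S$ index such columns. Let $y_v$ be $e_v$ minus its $\Sigma$-orthogonal projection onto $\operatorname{span}\{e_j:j\in J\}$. Then $y_v$ is supported on $J\cup\{v\}$, so by (3),
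$$\sum_{v\in S}\|y_v\|_\Sigma^2\le(r+1)\tau^2,\qquad\sum_{v\in S}\langle y_v,h\rangle^2\le r^4(r+1)\tau^2.$$
Put $\phi'=\sum_{v\in S}\phi_vy_v$. By Lemma 1, typically
$$\|\phi'\|_\Sigma\le Cr\tau,\qquad|\langle h,\phi'\rangle|\le Cr^3\tau,\qquad\|\phi\|_\Sigma\ge c\tau.$$
The vector $\phi-\phi'$ is supported on $\{0\}\cup J$, so (3) applies to it. Hence
$$|\langle h,\phi\rangle|\le r^2\big(\|\phi\|_\Sigma+Cr\tau\big)+Cr^3\tau\le r^4\|\phi\|_\Sigma.\qquad∎$$

### 3.2. Acquisition policy and budget

**Initialization.** A *guessing block* buys all features and predicts uniformly at random. Suppose a block of length $n$ produces $N_k$ hits on class $k$. Set $\bar\pi_k=KN_k/n$, and set all $\beta_{k,v}=r^2/N_k$. Let $\bar\theta_{k,v}$ be the point of $[-R,R]$ at which $F_v'$ is closest to the mean of feature $v$ over these hits.

Run a block of length $m_0$. Let $\hat\mu$ be the solver's value for the estimated model at cost bound $q$. Set
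$$m=\max\Big\{m_0,\Big\lceil\sqrt{KVT/\hat\mu}\Big\rceil\Big\},\qquad q'=q-\frac{rm+\sqrt{rT}}T.$$
A fresh block of length $m$ supplies the first reference. Phase $j=1,2,\dots$ then consists of $m$ survey rounds followed by $2^j$ planning rounds.

**Survey rounds.** Buy all features and pick $v\in[V]$ uniformly. Form $x'$ by replacing $x_v$ with an independent draw from $\nu_v^*$, the equal mixture of the two laws of feature $v$ with parameters $\pm R$. Predict $\arg\max_k\eta_k\bar p_k([V],x')$.

**Planning rounds.** Draw independent $g_k\sim N(0,\Sigma_k)$. Split each class $k$ into two copies with parameters $\bar\theta_k\pm\lambda g_k$. Call the solver on this model with cost bound $q'$, and draw $S_t$ from its answer. Predict the class that owns the most likely copy.

If an acquisition is unaffordable, the algorithm buys only $S_0$ from then on. It does the same if $q'\le0$, a step is undefined, or a feature parameter leaves $[-R-1,R+1]$.

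### 3.3. Online learning with decoy records

Let $\xi_t$ be the policy used in a survey or planning round. Independently of the sample, the learner selects one of three options.

- With probability $1/3$, it examines the real round. If that round was a hit on class $k$, it stores the record $(k,S,x_S)$ with sign $\sigma=+1$.
- With probability $\frac13\sum_k\bar\pi_k$, it simulates $\xi_t$ on a sample from the normalized reference model. A hit is stored in the same way, with sign $\sigma=-1$. We call this record a *decoy*.
- Otherwise it stores nothing.

Each record of class $k$ immediately adds $\psi_k\psi_k^\top$ to $A_k$. The signs are not read until the phase ends. At that point, summing over the records of class $k$ in the phase, the learner sets
$$\hat w_k=2A_k^{-1}\sum_i\sigma_i\psi_{k,i},\qquad\bar\theta_k\leftarrow\bar\theta_k+P\hat w_k,\qquad\beta_{k,v}\leftarrow r^4(\Sigma_k)_{vv}.$$

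Decoys serve two purposes. They are truncated exactly as real hits are, so the truncation cancels from the odds of the sign. They also let the learner adapt to the records while the signs remain conditionally independent.

Estimating a density by discriminating against simulated data is the idea of noise-contrastive estimation [13]. Gaussian perturbation comes from linear Thompson sampling [14], and freezing the mean while updating the covariance comes from batched bandits [15]. Our induction over phases follows the pattern of [16].

## 4. Regret Analysis

**Theorem 1.** Under Assumption 1, AFA-Decoy never exceeds the budget, uses only correct/incorrect feedback, and satisfies
$$\mathrm{regret}(T)\le\tilde O\Big(\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}}+(KV/\pi_{\min})^2\Big).$$
Each round takes at most one solver call and $\mathrm{poly}(K,V)$ arithmetic and sampling operations.

*Proof sketch.* Survey rounds make all second-order errors $\tilde O(KV/m)$ per round. Splitting the classes gives each policy a bonus whose mean is proportional to its uncertainty. Lemma 2, applied to $g_k$, bounds the bonus of the selected policy by its uncertainty, although the solver chose it after seeing $g_k$. These uncertainties sum to $\tilde O(\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}})$. It follows that every near-optimal policy ends the phase with small uncertainty. Lemma 2, applied to the regression error, then shows that the next reference evaluates these policies accurately. Appendix A gives the full proof. ∎

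The leading term cannot be improved beyond logarithmic factors, even with much more information.

**Theorem 2.** Let $K\ge4$, $V\ge C\log K$, $\alpha\in[1/K,1/2]$ and $T\ge KV/\alpha$. Fix any costs. Consider any learner that sees all features for free before predicting and sees the label afterwards. There is a unit-variance Gaussian instance with means in $[-1,1]$ and priors at least $\alpha/K$ on which
$$\mathrm{OPT}_{\mathrm{LP}}=\Theta(\alpha T),\qquad\mathrm{regret}(T)\ge c\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}}.$$

The proof is a standard random-sign construction and appears in Appendix B.

## 5. Computation

For Gaussian features, the solver does not need to enumerate subsets.

**Proposition 1.** For unit-variance Gaussian features, AFA-Decoy can be implemented in total time $(VT)^{O(K^2)}$.

*Proof.* Let $a_v\in\mathbb R^{2K}$ list the class means of feature $v$, and let $G(S)=\sum_{v\in S}a_va_v^\top$. By sufficiency and rotation invariance, $S$ has the same Bayes accuracy as the mixture with components $N(G(S)^{1/2}e_k,I_{2K})$ and the same prior. By the total variation bound for Gaussian shifts, two sets with Gram matrices $G,G'$ differ in accuracy by at most $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$.

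Round the entries of each $a_va_v^\top$ to multiples of $1/(CKVT^2)$. There are $(VT)^{O(K^2)}$ possible rounded sums. Dynamic programming over the features finds the cheapest set in $\mathcal A$ for each of them. Every set is thereby represented by one of no greater cost whose accuracy differs by at most $1/(4T)$. Evaluate the representatives to within $1/(4T)$ by Riemann sums in dimension $2K$, and solve the linear program over this list. ∎

The greedy chain of [1] cannot serve as the solver, even with exact accuracies. Take two equally likely classes with means $\pm(0.3,1)$, costs $(0.2,0.8)$ and $q=0.8$. The chain is $\emptyset,\{1\},\{1,2\}$. Its best feasible mixture has accuracy $\frac14\Phi(0.3)+\frac34\Phi(\sqrt{1.09})<0.80$, where $\Phi$ is the normal distribution function. The feasible set $\{2\}$ has accuracy $\Phi(1)>0.84$.

## 6. Conclusion

For product mixtures satisfying Assumption 1, the minimax regret of online AFA is $\tilde\Theta(\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}})$ in the range of Theorem 2, once $T$ exceeds a polynomial in $KV/\pi_{\min}$. The rate is the same whether the learner sees everything, or only the features it buys and whether it was correct. We do not claim that the start-up term or the logarithmic factors are optimal, and we have not tested the algorithm empirically. Sequential acquisition within a sample remains open, because Lemma 2 needs the subset to be chosen before its values are seen.

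## Appendix A. Proof of Theorem 1

**Conventions.** We may assume $qT\ge m_0$, since otherwise the bound is trivial. Until the last step we ignore the affordability check and assume $q'>0$, so that $m\le T$. Let $\mathbb E_t$ condition on everything before round $t$. *With high probability* means with failure probability $O(T^{-8})$. We use $O(KT)$ such events and work on their intersection.

A policy draws $S$ before it sees $x$. Atypical pairs therefore have $p_k\xi_k$-measure $O(T^{-20})$ for every policy $\xi$. Every function that we integrate over such pairs has second moment $\lesssim1$ under the class law. This includes the ratio $p_{\theta_k+h}/p_k$ for $\|h\|\le1$, whose second moment is at most $e^{2+\kappa}$. By Cauchy–Schwarz, atypical pairs contribute $\lesssim T^{-9}$ after summing over classes. We omit these contributions, which are absorbed by the terms of order at least $1/T$ below.

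If $D_t\in[0,1]$ is adapted, then $\exp\sum_t(\frac12\mathbb E_tD_t-D_t)$ is a supermartingale. Thus, with high probability,
$$\sum_t\mathbb E_tD_t\le2\sum_tD_t+2r.\tag{4}$$

For $a\in\mathbb R_+^K$, define $W(a)=\int\max_ka_kp_k([V],x)\,d\nu_{[V]}$. Any policy can be simulated from all features, so
$$\sum_ka_k\int p_k\,d\xi_k\le W(a)\quad\text{for every }\xi.\tag{5}$$
In particular, $\pi_ka_k\le W(a)$.

**Invariant and Initialization.** We show that every phase starts with
$$(\bar\theta_{k,v}-\theta_{k,v})^2\le\beta_{k,v}\quad(0\le v\le V),\qquad\pi_k\beta_k\le r^{C_2}KV/m,\tag{6}$$
for an absolute constant $C_2$. Take $C_1=3C_2+31$. If $m\ge m_0$ and $m^2\ge KVT/2$, then (6) implies
$$V\beta_k\le r^{-30},\qquad\beta_k^2\le1/m,\qquad T\pi_k\beta_k^3\le r^{-30}.\tag{7}$$
The first two bounds need only $m\ge m_0$. The inductive step will use only (7) and the first part of (6). Its hidden factors therefore do not depend on $C_2$ and do not accumulate across phases.

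In a guessing block of length $n\ge m_0$, we have $N_k\sim\mathrm{Bin}(n,\pi_k/K)$, and the hits are unbiased samples from class $k$. Chernoff and sub-Gaussian bounds, together with $F_v''\ge1/\kappa$, give (6) with $n$ in place of $m$, with high probability.

Next let $\|h\|\le1/r$. By (1),
$$\log(p_{\theta_k+h}/p_k)=\langle h,\phi_k\rangle+O(\|h\|^2+\beta_k).$$
By Lemma 1, typically $|\langle h,\phi_k\rangle|\le C\sqrt r\|h\|$. Hence, typically,
$$p_{\theta_k+h}/p_k=1+\langle h,\phi_k\rangle+O(r\|h\|^2+\beta_k).\tag{8}$$
In particular, $\bar p_k/p_k\in[0.9,1.1]$ typically. For the first block this gives $\hat\mu\in[\mu^*/2,2\mu^*]$. So $m^2\ge KVT/2$, and phase 1 starts with (6) and (7).

Finally, $A_k\succeq\Lambda_k$. This gives $\eta_k\le2$ and
$$\|(0,\mathbf 1_S)\|_{A_k^{-1}}\le\beta_k,\qquad\|\psi_k\|_{A_k^{-1}}^2\le\|\psi_k\|_{\Lambda_k^{-1}}^2\le Cr,\tag{9}$$
where the last inequality holds typically.

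**Survey Rounds.**

**Lemma 3.** With high probability, $W(\eta)\lesssim KV/m$ from the end of the survey until the end of the phase.

*Proof.* Fix a survey round and a class $k$, and drop the index $k$ where possible. Put $u=PA^{-1}\psi$. By the Sherman–Morrison formula, a record lowers $\eta$ by the fraction
$$\frac{\|u\|^2}{\eta\,(1+\|\psi\|_{A^{-1}}^2)}\in[0,1].$$
Note that $\|u\|^2/\eta\le\|\psi\|^2_{A^{-1}}$. Let $D_t$ be this fraction for the record of round $t$, and $0$ if there is none.

Let $M$ consist of columns $1,\dots,V$ of $\Sigma$. Then $u=\Sigma e_0+M\phi_{[V]}+y$, where $y=PA^{-1}(0,\mathbf 1_{[V]})$ has norm at most $\sqrt\eta\,\beta$ by (9). Bounding a trace by a nuclear norm gives
$$\eta\le\|\Sigma e_0\|+\sqrt r\,\|M\|_F+\sqrt V\,\tau(M).$$
By Lemma 1, typically $\tau(M)\le C\|u\|$ and $\|\Sigma e_0\|\le\|u\|+C\sqrt r\|M\|_F+\sqrt\eta\,\beta$. Squaring and dividing by $\eta$, we obtain, typically,
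$$\eta\le C\big(V\|u\|^2/\eta+r\|M\|_F^2/\eta+\beta^2\big).\tag{10}$$

Let $H_k$ be the event that the real round is a hit on $k$. Let $a_k$ be the probability that this event would have if no coordinate were replaced. Since $0\le F_v\le\kappa R^2/2$ on $[-R,R]$, the true law of feature $v$ is at most $C\nu_v^*$. So for every $v$, the event that $v$ is replaced and $H_k$ occurs has probability at least $ca_k/V$. Conditional on this event, $x_v$ has its true law and is independent of the other coordinates, because the prediction ignored it. Its variance is at least $1/\kappa$. Therefore
$$\Pr(H_k)\ge ca_k,\qquad\mathbb E_t\big[\|u\|^2;H_k\big]\ge\frac{ca_k}{\kappa V}\|M\|_F^2.$$
If $a_k>0$, integrate (10) over $H_k$ and multiply by $ca_k/\Pr(H_k)\le1$. This yields
$$a_k\eta_k\lesssim V\,\mathbb E_t\big[\|u\|^2/\eta_k;H_k\big]+a_k\beta_k^2.$$
A real hit is recorded with probability $1/3$. Summing over $k$ and using (7) and (9), we get $\sum_ka_k\eta_k\lesssim V\mathbb E_tD_t+1/m$.

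Without replacement, the survey rule maximizes $\eta$-weighted accuracy under the reference. Since $\bar p_k/p_k\in[0.9,1.1]$ typically, $\sum_ka_k\eta_k\ge W(\eta)/2$. Thus
$$W(\eta)\lesssim V\,\mathbb E_tD_t+1/m.$$
Each $\eta_k$ is nonincreasing and lies in $[1/(V+T),2]$, because $\eta_k\ge1/(A_k)_{00}$. Hence $\sum_tD_t\le K\log(4T)$. Sum the last display over the $m$ survey rounds, apply (4), and use the monotonicity of $W$. ∎

**Regression Error.** Condition on everything before the phase. Given $\xi_t$, a record $(k,S,x)$ with sign $+1$ has sub-probability law $\frac13p_k\,d\xi_{t,k}$. With sign $-1$, its law is $\frac13\bar p_k\,d\xi_{t,k}$. The policies depend on earlier rounds of the phase only through the unsigned records. The joint law therefore factorizes: conditional on all policies and unsigned records of the phase, the signs are independent. By (2), their means are
$$\frac{p_k-\bar p_k}{p_k+\bar p_k}=\tanh\frac{\langle w_k,\psi_k\rangle}2.$$

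Fix $k$ and drop its index. We can write $2\sigma_i=\langle w,\psi_i\rangle+\zeta_i+\varepsilon_i$. Here the $\varepsilon_i$ are conditionally independent, centered and bounded by $4$, and $|\zeta_i|\le|\langle w,\psi_i\rangle|^3$. Then
$$\hat w-w=A^{-1}\Big(\sum_i\varepsilon_i\psi_i+\sum_i\zeta_i\psi_i-\Lambda w\Big).$$

With high probability there are $O(T\pi_k)$ records of this class, and all of them satisfy (9) and $|\langle w,\psi_i\rangle|\le C\sqrt{r\beta}$. For decoys this uses the second-moment bound on $\bar p_k/p_k$. By (7),
$$\Big\|\sum_i\zeta_i\psi_i\Big\|_{A^{-1}}^2\le\sum_i\zeta_i^2\le CT\pi_kr^3\beta^3\le1.$$
By (2), (6) and (7),
$$\|\Lambda w\|_{A^{-1}}^2\le\|w\|_\Lambda^2\le V\beta+\frac{\kappa^2}4\sum_{v\ge1}\frac{\beta_{k,v}}\beta\le C.$$
For every $z$, we have $\sum_i(z^\top A^{-1}\psi_i)^2\le\|z\|_{A^{-1}}^2$. Hoeffding's inequality now shows that the new error
$$\delta_k:=\bar\theta_k^{\mathrm{new}}-\theta_k=P(\hat w_k-w_k)$$
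conditionally satisfies the hypothesis of Lemma 2 for the final $\Sigma_k$. With high probability, (3) and Lemma 2 give
$$\delta_{k,v}^2\le r^4(\Sigma_k)_{vv}=\beta_{k,v}^{\mathrm{new}},\qquad|\langle\delta_k,\phi_k\rangle|\le r^4\|\phi_k\|_{\Sigma_k}\ \text{ typically}.\tag{11}$$

Since $\beta^{\mathrm{new}}=r^4\eta$, Lemma 3 gives $W(\beta^{\mathrm{new}})\lesssim KV/m$. By (5), this proves (6) for the next phase once $C_2$ is large enough. The same argument shows that, after the survey, $r^4\eta_k$ obeys the bounds on $\beta_k$ in (7).

**Planning Rounds.** Let $\Pi$ be the set of policies of expected cost at most $q'$. Put $\mu'=\max_\Pi\mu$ and $\mathrm{gap}(\xi)=\mu'-\mu(\xi)$. Fix a phase $j\ge2$, so that $W(\beta)+W(\eta)\lesssim KV/m$ in its planning rounds. Below, $\rho$ denotes a bound of size $\tilde O(KV/m)$.

Let $\bar\mu(\xi)=\sum_k\int\bar p_k\,d\xi_k$, and define
$$f_j=\sup_{\xi\in\Pi}\Big(|\bar\mu(\xi)-\mu(\xi)|-\tfrac12\mathrm{gap}(\xi)\Big)\in[0,3],$$
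$$N_\xi(g)=\sum_k\int|\langle g_k,\phi_k\rangle|\,p_k\,d\xi_k,\qquad U_t(\xi)=\sum_k\int\|\phi_k\|_{\Sigma_k}\,p_k\,d\xi_k,$$
$$\Gamma_t=\sup_{\xi\in\Pi}\Big(8r^4U_t(\xi)-\tfrac32\mathrm{gap}(\xi)\Big)\ge0.$$
Here $U_t$ uses the matrices at the start of round $t$. Both $U_t$ and $\Gamma_t$ are nonincreasing within the phase.

Up to $O(1/T)$, the policy $\xi_t$ maximizes over $\Pi$ the function
$$\tilde\mu(\xi)=\sum_k\int\max_\pm p_{\bar\theta_k\pm\lambda g_k}\,d\xi_k.$$
Except with probability $O(T^{-19})$, every $g_k$ satisfies $\|g_k\|^2\le r^2\eta_k$ and the conclusion of Lemma 2. On this event, (8) and (5) give, for all $\xi$ simultaneously,
$$|\tilde\mu(\xi)-\bar\mu(\xi)-\lambda N_\xi(g)|\le\rho,\qquad N_\xi(g)\le r^4U_t(\xi).$$
Comparing $\xi_t$ with any $\xi\in\Pi$ and using the definition of $f_j$, we obtain
$$\lambda N_\xi(g)-\tfrac32\mathrm{gap}(\xi)+\tfrac12\mathrm{gap}(\xi_t)\le\lambda r^4U_t(\xi_t)+2f_j+\rho.$$
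For fixed $\xi$, we have $\mathbb E_tN_\xi(g)=\sqrt{2/\pi}\,U_t(\xi)\ge U_t(\xi)/2$. The exceptional event for $g$ is negligible because $N_\xi(g)$ has bounded second moment. Taking expectations, and then the supremum over $\xi$, gives
$$\Gamma_t+\tfrac12\mathbb E_t\,\mathrm{gap}(\xi_t)\le\lambda r^4\,\mathbb E_tU_t(\xi_t)+2f_j+\rho.\tag{12}$$

Now let $D_t=\min\{1,\|\psi_k\|_{A_k^{-1}}^2\}$ for the record of round $t$, and $0$ if there is none. By (9), $\|\phi_k\|_{\Sigma_k}\le\|\psi_k\|_{A_k^{-1}}+\beta_k$. Since $\mu(\xi_t)\le\mu^*$, Cauchy–Schwarz and (9) yield
$$\mathbb E_tU_t(\xi_t)\lesssim\sqrt{\mu^*\,\mathbb E_tD_t}+KV/m.$$
By the matrix determinant lemma, and because all records satisfy (9),
$$\sum_tD_t\le2\sum_k\log\frac{\det A_k}{\det\Lambda_k}\le2K(2V+1)\log(1+CrT).$$
Sum (12) over the planning rounds of the phase, and apply (4) and Cauchy–Schwarz. With high probability,
$$\sum_t\Big(\Gamma_t+\tfrac12\mathbb E_t\,\mathrm{gap}(\xi_t)\Big)\le2^j(2f_j+\epsilon_j),\qquad\epsilon_j\lesssim\sqrt{\frac{KV\mu^*}{2^j}}+\frac{KV}m.\tag{13}$$

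If the phase is completed, monotonicity gives $\Gamma_{\mathrm{end}}\le2f_j+\epsilon_j$. By (8) and (11), the next reference evaluates every $\xi$ with error at most $r^4U_{\mathrm{end}}(\xi)+\rho$. Enlarging $\epsilon_j$ within its stated bound, we conclude that
$$f_{j+1}\le\tfrac18\Gamma_{\mathrm{end}}+\rho\le\tfrac14f_j+\epsilon_j.\tag{14}$$

**Overall Regret.** From (14) and $f_2\le3$, we get $\sum_{j\ge2}2^jf_j\le24+4\sum_{j\ge2}2^j\epsilon_j$. Phase 1 has only two planning rounds. Hence (13) gives
$$\mathbb E\sum_{t\text{ planning}}\mathrm{gap}(\xi_t)\lesssim\sqrt{KV\mu^*T},$$
where we used $m\ge\sqrt{KVT/(2\mu^*)}$ to bound $KVT/m$.

There are at most $rm$ guessing and survey rounds, and each costs at most $1$. By Azuma's inequality, the planning rounds cost at most $q'T+\sqrt{rT}$ with high probability. The affordability check is then never triggered. All failure events together contribute $O(1)$ regret.

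Mixing an optimal policy with the free action shows that $\mu'\ge(q'/q)\mu^*$. The reduced allowance and the non-planning rounds therefore lose at most
$$\frac{\mu^*(rm+\sqrt{rT})}q+\mu^*rm\lesssim\sqrt{KV\mu^*T}+m_0.$$
If $q'\le0$, the left side is already at least $T\mu^*$, so the bound holds in that case too. ∎

## Appendix B. Proof of Theorem 2

**Construction.** The $\lfloor qV\rfloor$ cheapest features cost at most $q$ in total. Give all other features mean zero. Form $G=\lfloor K/4\rfloor$ pairs of classes, and give each paired class prior $\alpha/(2G)$. The remaining *background* classes share the mass $1-\alpha$ equally.

Use $\ell=\lceil C'\log K\rceil$ of the cheap features as an address. For large $C'$, the Gilbert–Varshamov bound provides $G+1$ words in $\{\pm1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. Each pair takes one word as its mean, and the background classes take the last one. Gaussians centered at distinct words have Bhattacharyya coefficient at most $e^{-\ell/8}\le K^{-4}$.

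Let $D\ge qV/4$ be the number of remaining cheap features. On these, background classes have mean zero. The two classes of pair $i$ have means $\pm\epsilon\,\omega_i$, where the $\omega_i\in\{\pm1\}^D$ are independent and uniform. Set
$$a=112^{-2},\qquad\epsilon^2=\frac{aG}{\alpha T},\qquad s=\epsilon\sqrt D.$$
The hypothesis on $T$ gives $\epsilon^2\le s^2\le a$.

**The Benchmark.** Let $f_k$ be the joint density of class $k$ and the address, and put $\mu_0=\int\max_kf_k$. Let $E_i$ be the set of addresses where pair $i$ attains this maximum. For either class $k$ in pair $i$,
$$\int_{E_i^c}f_k\le\sum_{l\notin\text{pair }i}\int\sqrt{f_kf_l}\le K^{-3}\le\frac{\alpha}{4G},$$
so $\int_{E_i}f_k\ge\alpha/(4G)$. On $E_i$, decide between the two classes by the sign of $\langle\omega_i,x\rangle$, where $x$ lists the $D$ features. On all other addresses, predict a background class. This shows
$$\mu^*\ge\mu_0+\frac\alpha4\big(2\Phi(s)-1\big)\ge\mu_0+\frac{\alpha s}8.$$
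Also, $\alpha/4\le\mu^*\le\alpha+2/K\le3\alpha$, since the background classes are indistinguishable.

**The Learner.** Given all past features and labels, the signs $\omega_{i,v}$ are independent, with means $m_{i,v}=\tanh(\epsilon Z_{i,v})$. Here $Z_{i,v}$ is the sum of feature $v$, signed by class, over the $N$ past samples from pair $i$. The count $N$ is binomial with mean at most $\alpha T/G$, so
$$\mathbb E\,m_{i,v}^2\le\epsilon^2\,\mathbb EN+\epsilon^4\,\mathbb EN^2\le3a.$$

Let $L_k$ be the posterior predictive density of $x$ in class $k$ relative to $N(0,I_D)$. Let $\mathbb E_0$ integrate against $N(0,I_D)$. Background classes have $L_k=1$. For $k$ in pair $i$,
$$\mathbb E_0L_k^2=\prod_v\big(\cosh\epsilon^2+m_{i,v}^2\sinh\epsilon^2\big)\le\exp\Big(D\epsilon^4+2\epsilon^2\sum_vm_{i,v}^2\Big).$$
The exponent is at most $3$, and $e^z-1\le7z$ on $[0,3]$. Hence $\mathbb E\,\mathbb E_0(L_k-1)^2\le49as^2$. In every round, the learner's expected accuracy is therefore at most
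$$\mathbb E\int\mathbb E_0\max_kf_kL_k\le\mu_0+\sum_k\pi_k\,\mathbb E\,\mathbb E_0|L_k-1|\le\mu_0+7\sqrt a\,\alpha s=\mu_0+\frac{\alpha s}{16}.$$
For some choice of the signs, it follows that
$$\mathrm{regret}(T)\ge\frac{\alpha sT}{16}=\frac1{16}\sqrt{aGD\alpha T}\ge c\sqrt{KV\cdot\mathrm{OPT}_{\mathrm{LP}}}.\qquad∎$$
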